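# Gradient Descent Stays Robust to Label Noise Far Beyond the Nearest Overfitting Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopping is often explained by distance: networks that fit corrupted labels lie far from the initialization, and gradient descent needs time to reach them. We ask how far away these networks are, and whether gradient descent overfits once it has gone that far. We consider one hidden layer of $k$ smooth units and $n$ inputs in clusters of radius $\varepsilon$ in $\mathbb R^d$. We prove that: (i) On random clusters with $d^{q-1}\ll n\ll d^q$ and $q\ge3$, the nearest overfitting network lies at distance $\min\{(nkd)^{1/4}/\varepsilon,\ \sqrt n/\varepsilon^q\}$, up to logarithms, at all widths above the interpolation threshold. (ii) On any clusterable dataset, gradient descent stays robust up to distance $\min\{\sqrt k,\varepsilon^{-q}\}$, up to powers of $d$ and logarithms. For wide networks on small random clusters it overfits at distance $\Theta(\sqrt n/\varepsilon^q)$, which can be almost the square of the shortest distance. The reason is that the nearby overfitting networks move a few neurons a long way, whereas every gradient is spread over many neurons.

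## 1 Introduction

Li, Soltanolkotabi and Oymak [1] explain the robustness of early stopping on clustered data with two facts. Gradient descent fits the true labels close to its initialization, and fitting a corrupted label requires moving at least order $1/\varepsilon$, where $\varepsilon$ is the cluster radius. Neither bound depends on the width. They conclude that distance from initialization separates robust models from overfitted ones, and suggest penalizing it as an alternative to early stopping.

This leaves two questions. How far away is the nearest network that fits the corrupted labels? And is that the distance at which gradient descent stops being robust?

We answer the first with matching bounds. Over a long range of widths, the distance grows as the *fourth root of the number of samples times the number of parameters*. The answer to the second is no. Gradient descent can travel polynomially farther than the nearest overfitting network while still ignoring the noise. This happens even when every neuron stays near its initial value and the training loss converges to zero.

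### 1.1 Prior Art

**Distance from initialization:** Besides the bound of order $1/\varepsilon$, [1] bounds the weight norm below by order $\sqrt s/\varepsilon$ for $s\le d$ corrupted labels. It gives no matching construction. Nagarajan and Kolter [2] observe that the distance travelled in training grows with label noise and hardly depends on width. Oymak and Soltanolkotabi [3] show that gradient descent finds the closest interpolator up to the condition number of the Jacobian. We exhibit a polynomial gap and determine its size.

**Early stopping and regularization:** For smooth convex losses, the gradient descent path and the ridge path have comparable norms [4]. For very wide networks, Hu, Li and Yu [5] relate gradient descent with a distance penalty to kernel ridge regression. Our comparison concerns the global minimizer of that penalized loss. Wei et al. [6] separate kernels from networks with weight decay towards zero. Montanari and Urbani [7] study how width delays overfitting in a different model, mainly through dynamical mean field theory.

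**Training near initialization:** The general kernel approximation [8, 9] lasts for order $\sqrt k$ iterations in our scaling. Weak convexity arguments [10] apply within distance $k^{1/4}$, where quadratic terms start to matter [11]. On small clusters we reach nearly $k$ iterations and distance $\sqrt k$. The appearance of polynomials on small clusters is familiar from the flat limit of kernels [12].

**Memorization:** Bubeck et al. [13] fit well-spread data with about $n/d$ ReLU units of nearly minimal total weight. One of our two constructions adapts their Hermite perturbation of a Gaussian weight. We combine it with a Fourier representation and Maurey's sampling argument, as in Barron [14].

### 1.2 Models

**Network model:** As in [1], $f(W,x)=\sum_{j=1}^k v_j\phi(w_j\cdot x)$. Half of the $v_j$ equal $1/\sqrt k$ and half equal $-1/\sqrt k$. The rows $g_j$ of $W_0$ are independent $\mathcal N(0,I_d)$ vectors, and $D(W)=\|W-W_0\|_F$.

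We assume that $\phi$ is smooth and not affine, and that each derivative of order at least two decays exponentially. This covers tanh, sigmoid, softplus and GELU. Let $\Gamma\ge1$ bound $|\phi'|$ and $|\phi''|$.

Write $|\cdot|$ for the Euclidean norm, $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$ with norm $\|\cdot\|_n$, and $f(W)=(f(W,x_i))_{i\le n}$. We train by
$$W_{\tau+1}=W_\tau-\eta\nabla\mathcal L(W_\tau),\qquad \mathcal L(W)=\tfrac12\|f(W)-y\|_n^2,\qquad \eta=\frac1{2\Gamma^2}.$$

**Definition 1.1 (Clusterable dataset).** Let $c_1,\dots,c_K$ be unit vectors with span $\mathcal C$. The $\ell$th *cap* consists of the points
$$x=\sqrt{1-\varepsilon^2|u|^2}\,c_\ell+\varepsilon u,\qquad u\perp c_\ell,\quad |u|\le1 .$$
Input $x_i$ lies in cap $\ell(i)$, with offset $u_i$ and label $y_i\in[-1,1]$. As in [1], the cluster covariance, with entries $(c_\ell\cdot c_{\ell'})\,\mathbb E[\phi'(g\cdot c_\ell)\phi'(g\cdot c_{\ell'})]$ for $g\sim\mathcal N(0,I_d)$, is positive definite.

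**Definition 1.2 (Signal subspace).** Given $q\ge1$, a *piecewise polynomial* is a function that on each cap is a polynomial in $u$ of degree less than $q$. Let $P$ be the orthogonal projection onto the vectors of their values on the data. Its rank is at most $Kd^{q-1}$.

**Definition 1.3 (Random clusters).** Fix a non-integer $\kappa>2$ and put $q=\lceil\kappa\rceil$. Let $n=\lfloor d^\kappa\rfloor$ and $\varepsilon\le d^{-1/2}$, with $d$ larger than a constant. The centers are linearly independent, and the $u_i$ are i.i.d. uniform on the unit sphere of $\mathcal C^\perp$. The labels are independent of each other and of the offsets. Their variances are at least $\sigma^2>0$, and $\bar y=\mathbb Ey$ is constant on each cluster.

Here the cluster covariance is positive definite by the Schur product theorem. The label condition holds, for example, when class labels are $\delta$ apart and each is replaced by a random wrong one with probability $\rho$. Then one can take $\sigma^2=\rho(1-\rho)\delta^2$.

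Constants $c,C$ may change from line to line. They depend only on $\phi,q,\kappa,\sigma$, the Gram matrix of the centers, and the tolerances $\nu,\zeta$ below. Throughout, $B=d+\log(k/\varepsilon)$.

## 2 Main results

Fix $0<\nu\le\sigma/2$. We say that $W$ *overfits* if $\|f(W)-y\|_n\le\nu$, and write $D_\star$ for the least $D(W)$ among such $W$.

**Theorem 2.1 (Distance to overfitting).** For random clusters with $kd\ge n\log^Cn$, with probability at least $0.9$,
$$\frac{c\,R_0}{(\log k)^{1/4}}\le D_\star\le R_0\log^Cn,\qquad R_0=\min\Big\{\frac{(nkd)^{1/4}}{\varepsilon},\ \frac{\sqrt n}{\varepsilon^{q}}\Big\}.$$

**Overparameterization moves overfitting away.** At the interpolation threshold $kd\approx n$, the distance is about $\sqrt n/\varepsilon$. It then grows as $k^{1/4}$, until $kd\approx n\varepsilon^{-4(q-1)}$.

**Early stopping time.** Gradient descent obeys $D(W_\tau)^2\le C\tau$ by (4.2) below. At all these widths it therefore needs at least $cD_\star^2$ iterations to overfit.

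### 2.1 Gradient descent travels past the nearest overfitting network

The next result allows arbitrary offsets, sample size and corruption.

**Theorem 2.2 (Robustness far from initialization).** Fix $q\ge1$ and $\zeta\in(0,1)$. There are constants $C,T_0$ for which the following holds whenever
$$R_1:=B^{-C}\min\{\sqrt k,\varepsilon^{-q}\}\ge1 .$$
Take any clusterable dataset and any $\bar y\in[-1,1]^n$ that is constant on clusters. With probability at least $0.9$, every $\tau\in[T_0,\varepsilon^{-3q}]$ with $\max_{s<\tau}D(W_s)\le R_1$ satisfies
$$\|f(W_\tau)-\bar y\|_n\le2\|P(y-\bar y)\|_n+\zeta .$$
Moreover, $f(W_\tau,\cdot)$ is uniformly within $\zeta$ of a piecewise polynomial on the caps. The distance condition holds for all $\tau\le cR_1^2$.

**Random corruption.** Take $\bar y=\mathbb Ey$, so that $\mathbb E\|P(y-\bar y)\|_n^2\le Kd^{q-1}/n$. If $\rho\le\delta/8$, then $\bar y$ is within $\delta/4$ of the true labels. For $n\gg Kd^{q-1}$, rounding the output recovers all but a fraction $O(\zeta^2/\delta^2)$ of the true training labels.

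**Adversarial corruption.** Suppose all piecewise polynomials obey $\sup p^2\le\gamma\|p\|_n^2$, an analogue of the diffusedness condition of [1]. Let $\bar y$ be the true labels, with any fraction $\rho$ of them changed in $y$. For $e=y-\bar y$ we have $\|Pe\|_n^2=\langle Pe,e\rangle_n\le2\rho\sqrt\gamma\|Pe\|_n$. The error at *every* point of the caps is then at most $4\gamma\rho+3\sqrt\gamma\,\zeta$.

For wide networks we find the overfitting distance of gradient descent up to constants.

**Theorem 2.3 (Where gradient descent overfits).** Consider random clusters with $\varepsilon\le B^{-C}$ and $k\ge B^C\varepsilon^{-2q}$. Fix $\zeta\in(0,1)$ and put $R_2=\sqrt n\,\varepsilon^{-q}$. With probability at least $0.9$:

- All iterates obey $D(W_\tau)\le CR_2$ and $\mathcal L(W_\tau)\le(1-c/R_2^2)^\tau\mathcal L(W_0)$.
- No iterate with $D(W_\tau)\le cR_2$ overfits. If also $\tau\ge T_0$, it obeys $\|f(W_\tau)-\bar y\|_n\le\zeta$.

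**Size of the gap.** Up to logarithms, gradient descent overfits at
$$\max\Big\{1,\Big(\frac{n}{kd\,\varepsilon^{4(q-1)}}\Big)^{1/4}\Big\}$$
times the shortest distance. At the smallest width in Theorem 2.3, the two distances are $\varepsilon^{-q}$ and $\varepsilon^{-1-q/2}$, up to powers of $B$. By Theorem 2.2, the radius of robustness already exceeds $D_\star$ when $B^C\varepsilon^{-4}\le k\le\varepsilon^{-2q}$.

**Early stopping is not the distance penalty.** A global minimizer of $\mathcal L+\lambda D^2$ has loss at most $\nu^2/2+\lambda D_\star^2$. It therefore fits the corrupted labels to accuracy $2\nu$ once $1/\lambda\ge D_\star^2/\nu^2$. In the setting of Theorem 2.3, the iterate at the corresponding time $\tau\approx1/\lambda$ still ignores the noise, and does so until $\tau\approx R_2^2$.

### 2.2 Key Technical Ideas

There are two ways to fit noise inside a small cluster. The first moves all neurons slightly. The network then stays close to a polynomial on each cap, and producing the required degree $q$ costs distance $\sqrt n\,\varepsilon^{-q}$.

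The second stretches a few neurons to norm about $\sqrt d/\varepsilon$, so that they become nonlinear within the clusters. Since the output weights have size $1/\sqrt k$, this takes about $\sqrt{kn/d}$ neurons. The total distance is $(nkd)^{1/4}/\varepsilon$. A dual certificate shows that nothing is much cheaper than the better of the two.

Near initialization, gradient descent cannot follow the second route. Whatever the residual, the update of a neuron, viewed as a function of its weight, lies almost in one finite-dimensional space. This space does not depend on $n$ or $\varepsilon$. Hence no neuron moves much faster than the average, however ill-conditioned the Jacobian is.

## 3 Conclusions

Distance from initialization explains only part of the robustness of gradient descent. The rest, in this model, comes from how evenly gradient descent divides that distance among the neurons.

The results have limits. We do not track the dependence on the centers or on the noise variance, and ReLU is not covered. Theorems 2.2 and 2.3 need $\varepsilon$ to be polynomially small in $d$. Below the width of Theorem 2.3 we prove a radius of robustness, but do not show that gradient descent overfits near that radius.

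## 4 Technical Approach and General Theory

### 4.1 Gradients that are diffused over neurons

For $r\in\mathbb R^n$ put $U_r(w)=\frac1n\sum_ir_i\phi(w\cdot x_i)$, so that
$$\langle r,f(W)\rangle_n=\sum_jv_jU_r(w_j).\tag{4.1}$$
For $r=f(W)-y$, row $j$ of $\nabla\mathcal L(W)$ is $v_j\nabla U_r(w_j)$. Write $r_s$, $\mathcal L_s$ and $G_s$ for the residual, loss and gradient norm at $W_s$.

The Hessian of $\mathcal L$ has norm at most $\Gamma^2+\Gamma\|r\|_n/\sqrt k$, and $\|r\|_n$ at most doubles along one step. If $\sqrt k\ge2\|r_0\|_n$, induction and Cauchy–Schwarz give
$$\mathcal L_{s+1}\le\mathcal L_s-\tfrac\eta2G_s^2,\qquad D(W_\tau)^2\le2\eta\tau\mathcal L_0.\tag{4.2}$$

Let $\Omega=\{W:\max_j|w_j-g_j|\le\theta\}$, where $\theta\le1$.

**Assumption 1 (Diffusedness over neurons).** There are $\Lambda\ge1$ and $T\ge2$ with the following property. For all $W,W'\in\Omega$ with $\mathcal L(W)\le\mathcal L_0$, the residual $r=f(W)-y$ obeys
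$$\max_j|\nabla U_r(w_j')|\le\Lambda\big(\|\nabla\mathcal L(W)\|_F+1/T\big).$$

### 4.2 Meta result on the motion of single neurons

**Theorem 4.1.** Suppose that Assumption 1 and (4.2) hold and that $\mathcal L_0\le C$. Let $1\le R\le c\theta\sqrt k/(\Lambda^2\log T)$. If $\tau\le T$ and $\max_{s<\tau}D(W_s)\le R$, then $W_\tau\in\Omega$.

## 5 Proofs

### 5.1 Proofs for General Theory

**Proof of Theorem 4.1.** We use a Łojasiewicz-type bound on the path length. Assume inductively that $W_0,\dots,W_{\tau-1}\in\Omega$. For $s<\tau$, convexity of the square, (4.1) and convexity of $\Omega$ give
$$\mathcal L_s-\mathcal L_{\tau-1}\le\langle r_s,f(W_s)-f(W_{\tau-1})\rangle_n\le2R\Lambda(G_s+1/T).$$
Put $E_s=\mathcal L_s-\mathcal L_{\tau-1}+1/T$. If $G_s\ge1/T$, then $E_s\le6R\Lambda G_s$. For such $s\le\tau-2$,
$$\eta G_s\le\frac{2(E_s-E_{s+1})}{G_s}\le12R\Lambda\log\frac{E_s}{E_{s+1}}.$$
These terms sum to at most $12R\Lambda\log(1+T\mathcal L_0)$. The steps with $G_s<1/T$ and the last step contribute at most $C$. Therefore
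$$\sum_{s<\tau}\eta(G_s+1/T)\le CR\Lambda\log T.$$
By Assumption 1, each neuron has moved at most $\Lambda/\sqrt k$ times this sum, which is at most $\theta$. ∎

### 5.2 Proofs for Neural Networks

Call an event *likely* if its probability is at least $0.999$. We intersect fewer than one hundred such events. The exponents of $B$ in Theorems 2.2 and 2.3 are chosen last. In this subsection we may therefore take $B^C\varepsilon$ and $B^C/\sqrt k$ as small as needed.

Since the signs $v_j$ are balanced, $f(W_0,x)$ is centered and $C$-subgaussian for each unit $x$. It is thus likely that
$$\mathcal L_0\le C,\qquad\max_\ell|f(W_0,c_\ell)|\le C,\qquad\max_j|g_j|\le C\sqrt{d+\log k}.$$
In particular (4.2) holds. For a function $h$ on $\mathbb R^d$, write $\|h\|_W^2=\frac1k\sum_j|h(w_j)|^2$, and let $\|h\|_{L^p}$ be its norm under $\mathcal N(0,I_d)$.

**Lemma 5.1 (Diffusedness).** With $\theta=B^{-C}$, it is likely that for all $r\in\mathbb R^n$ and $W,W'\in\Omega$,
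$$\max_j|\nabla U_r(w'_j)|\le B^C\big(\|\nabla U_r\|_W+\varepsilon^{3q}\|r\|_n\big),$$
$$\|\nabla U_r\|_{L^2}\le2\|\nabla U_r\|_W+B^C\varepsilon^{3q}\|r\|_n.$$

**Proof.** Let $m=3q$, and expand each $\phi'(w\cdot x_i)$ about $w\cdot c_{\ell(i)}$ to degree $m-1$. This gives a function $h$ with
$$|\nabla U_r(w)-h(w)|\le C(\varepsilon|w|)^m\|r\|_n.\tag{5.1}$$
Each coordinate of $h$ lies in $\mathcal H_1\otimes\mathcal H_2$. Here $\mathcal H_1$ is spanned by the functions $\phi^{(p)}(w\cdot c_\ell)$, $1\le p\le m$, times polynomials of degree less than $m$ on $\mathcal C$. The space $\mathcal H_2$ consists of the polynomials of degree less than $m$ on $\mathcal C^\perp$.

Up to isometry, $\mathcal H_1$ depends only on $\phi$, $m$ and the Gram matrix of the centers. Multiplying a fixed orthonormal basis of it by Hermite polynomials gives an orthonormal basis $\Psi=(\Psi_a)$ of the product. It has at most $Cd^m$ elements, each obeying $|\Psi_a|+|\nabla\Psi_a|\le C(1+|w|)^{2m}$. Consequently
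$$|h(w)|+\|\nabla h(w)\|\le B^C\|h\|_{L^2}\quad\text{for }|w|\le C\sqrt B,\tag{5.2}$$
and
$$\mathbb E\Big\|\frac1k\sum_j\Psi(g_j)\Psi(g_j)^T-I\Big\|_F^2\le \frac{B^C}k.$$
It is therefore likely that $\|h\|_{W_0}\ge\frac34\|h\|_{L^2}$ for all such $h$. By (5.2) and the choice of $\theta$, we get $\|h\|_W\ge\frac12\|h\|_{L^2}$ on $\Omega$. Both claims now follow from (5.1) and (5.2). ∎

**Lemma 5.2 (Flatness on the caps).** It is likely that the following holds for all $W$ with $\max_j|w_j-g_j|\le C$. The function $f(W,\cdot)$ is uniformly within $B^C(\varepsilon+\varepsilon^qD(W))$ of a piecewise polynomial. If $Pz=0$ and $\|z\|_n\le1$, then also $\|\nabla^2U_z(w_j)\|\le B^C\varepsilon^q$.

**Proof.** Put $x(t)=\sqrt{1-t^2|u|^2}\,c_\ell+tu$. The Taylor polynomial of $t\mapsto\phi(w\cdot x(t))$ of degree $q-1$ at zero has degree less than $q$ in $u$. At $t=\varepsilon$, the first two $w$-derivatives of the remainder are bounded by $C\varepsilon^q(1+|w|)^q$. This proves the Hessian bound. It also places $f(W,\cdot)-f(W_0,\cdot)$ within $B^C\varepsilon^qD(W)$ of a piecewise polynomial.

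It remains to show that $f(W_0,\cdot)$ is $B^C$-Lipschitz on the unit ball. Each coordinate of its gradient $\sum_jv_j\phi'(g_j\cdot x)g_j$ is centered and $C$-subgaussian. The gradient is $C\sqrt kB$-Lipschitz in $x$. A union bound over a $1/k$-net of size at most $(3k)^d$ finishes the proof. ∎

**Lemma 5.3 (Basic inequality).** Put $e=y-\bar y$ and $z=(I-P)y$. For a constant $T_0$, it is likely that all $\tau\ge T_0$ obey
$$\|f(W_\tau)-\bar y\|_n\le2\|Pe\|_n+\big(2|\langle z,f(W_\tau)\rangle_n|+\zeta^2/4\big)^{1/2}.$$

**Proof.** By the law of large numbers, it is likely that the Jacobian at the $K$ centers has smallest singular value at least $c$ at $W_0$. Solving the linearized equations gives $W^\circ$ with $D(W^\circ)\le C$ that matches the values of $\bar y$ at the centers up to $C/\sqrt k$. Lemma 5.2 with $q=1$ then gives
$$\mathcal L(W^\circ)\le\tfrac12\|e\|_n^2+\zeta^2/16.$$

We compare with $W^\circ$ by weak convexity, as in [10]:
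$$\langle\nabla\mathcal L(W_s),W_s-W^\circ\rangle\ge\mathcal L_s-\mathcal L(W^\circ)-C\|W_s-W^\circ\|_F^2/\sqrt k .$$
Expand $\|W_{s+1}-W^\circ\|_F^2$, sum over $s<T_0$, and use (4.2). This yields
$$\mathcal L_{T_0}-\mathcal L(W^\circ)\le C/T_0+CT_0/\sqrt k\le\zeta^2/16.$$

The loss decreases, so $h=f(W_\tau)-\bar y$ obeys $\|h-e\|_n^2\le\|e\|_n^2+\zeta^2/4$. Since $e=Pe+z$ and $z\perp\bar y$,
$$\|h\|_n^2\le2\|Pe\|_n\|h\|_n+2\langle z,f(W_\tau)\rangle_n+\zeta^2/4 .$$
Solving this quadratic inequality proves the lemma. ∎

#### 5.2.1 Proof of Theorem 2.2

For $r=f(W)-y$ we have $\|\nabla U_r\|_W=\|\nabla\mathcal L(W)\|_F$. Lemma 5.1 therefore gives Assumption 1 with $\Lambda=B^C$ and $T=\varepsilon^{-3q}$. Theorem 4.1 gives $W_\tau\in\Omega$.

Steps have bounded length, so $D(W_\tau)\le R_1+C$. By Lemma 5.2, $f(W_\tau,\cdot)$ is within $\zeta^2/4$ of a piecewise polynomial. Hence $|\langle z,f(W_\tau)\rangle_n|\le\zeta^2/4$, and Lemma 5.3 applies. The last assertion follows from (4.2). ∎

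### 5.3 Proofs for Random Clusters

Write $L=\log n$ and $M_p=((u_i\cdot u_j)^p)_{i,j}$. The hypotheses imply $k\ge d$ and $d^2\le n\le k^q$.

Let $H_p$ be the normalized Hermite polynomials and $Z\sim\mathcal N(0,1)$. For unit vectors $u,u'$ we use
$$\mathbb E[\psi(g\cdot u)H_p(g\cdot u')]=\frac{\mathbb E\,\psi^{(p)}(Z)}{\sqrt{p!}}\,(u\cdot u')^p.\tag{5.3}$$
We also use Gaussian hypercontractivity: a polynomial $X$ of degree $m$, possibly vector valued, obeys $\|X\|_{L^p}\le p^{m/2}\|X\|_{L^2}$ for $p\ge2$.

**Lemma 5.4 (Geometry of the offsets).** It is likely that
$$\max_{i\ne j}|u_i\cdot u_j|\le C\sqrt{L/d},\qquad\sup_{|a|=1}\sum_i(u_i\cdot a)^4\le Cn/d^2,\qquad M_q\succeq I/4.$$

**Proof.** The first claim is a union bound. For the second, write the $u_i$ as the normalized rows of a Gaussian matrix. All rows have norm at least $\sqrt d/2$ with probability $1-o(1)$. By Chevet's inequality, the expected $\ell_2\to\ell_4$ norm of the matrix is at most $C(n^{1/4}+\sqrt d)$.

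For the third, let $Q_p$ be the Gegenbauer polynomials of the sphere, with $Q_p(1)=1$. Proposition 3 of [15] gives $\mathbb E\|(Q_q(u_i\cdot u_j))_{i,j}-I\|\to0$ as $d\to\infty$, whenever $n\le d^{q-\delta'}$ for a fixed $\delta'>0$. The expansion of $t^q$ in the $Q_p$ has nonnegative coefficients, and the coefficient of $Q_q$ tends to one. Each $Q_p$ gives a positive semidefinite matrix, so the claim follows. ∎

We condition on these offsets from now on.

#### 5.3.1 Proof of Theorem 2.1: the lower bound

Let $e=y-\bar y$ and $z=(I-P)e=(I-P)y$. For fixed $a\in\mathbb R^n$, independence and Hoeffding's inequality give
$$\mathbb E(z\cdot a)^2\le|a|^2,\qquad\mathbb P(|z\cdot a|>t|a|)\le2e^{-t^2/2}.\tag{5.4}$$
Since $\operatorname{rank}P=o(n)$, it is likely that
$$\|Pe\|_n=o(1),\qquad\|z\|_n\ge0.9\sigma,\qquad|\langle z,f(W_0)\rangle_n|\le C/\sqrt n.$$
Every overfitting $W$ then satisfies
$$\langle z,f(W)\rangle_n\ge\|z\|_n^2-\nu\|z\|_n\ge\sigma^2/3.\tag{5.5}$$

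To bound this correlation from above, we treat the direction of each center separately from the offsets. Put
$$V_\ell(b,\xi)=\frac1n\sum_{\ell(i)=\ell}z_i\phi(b+\xi\cdot u_i),\qquad\text{so that}\qquad U_z(w)=\sum_\ell V_\ell\big(\sqrt{1-\varepsilon^2}\,w\cdot c_\ell,\ \varepsilon w\big).$$

**First derivatives.** We claim that
$$A(g):=\sum_\ell\sup_b\big(|\partial_bV_\ell(b,\varepsilon g)|+\varepsilon|\nabla_\xi V_\ell(b,\varepsilon g)|\big)\quad\text{obeys}\quad\mathbb EA(g)^2\le C\varepsilon^{2q}/n.\tag{5.6}$$
Let $s_i=\varepsilon g\cdot u_i$. Because $Pz=0$, we may subtract from $\phi'(b+s_i)$ its Taylor polynomial in $s_i$. We use degree $q-1$ in $\partial_bV_\ell$, and degree $q-2$ in $\nabla_\xi V_\ell$, which carries an extra factor $u_i$.

As functions of $b$, the remainders have Sobolev norm $(\int F^2+F'^2)^{1/2}$ at most $C|s_i|^q$ and $C|s_i|^{q-1}$ respectively. This norm dominates the supremum. Applying (5.4) under the integral, and using $s_i\sim\mathcal N(0,\varepsilon^2)$, proves (5.6). It is thus likely that $\frac1k\sum_jA(g_j)^2\le C\varepsilon^{2q}/n$.

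**Second derivatives.** For a unit vector $a$,
$$a^T\nabla^2_\xi V_\ell\,a=\frac1n\sum_{\ell(i)=\ell}z_i\phi''(b+\xi\cdot u_i)(u_i\cdot a)^2 .$$
By (5.4) and Lemma 5.4, this is subgaussian with scale $C/(d\sqrt n)$. It is also $C$-Lipschitz in $(b,\xi,a)$. Take a $1/n$-net of the set $|b|\le2k^q$, $|\xi|\le k^q$, $|a|=1$, of size $e^{Cd\log k}$. A union bound makes it likely that
$$\|\nabla_\xi^2V_\ell(b,\xi)\|\le C\sqrt{\frac{\log k}{nd}}\qquad\text{for all }b\in\mathbb R,\ |\xi|\le k^q.$$
The range $|b|>2k^q$ is covered by the decay of $\phi''$.

**Combining the estimates.** If $D(W)\le R_0$, then $|\varepsilon g_j|$ and $|\varepsilon w_j|$ are at most $k^q$ for all $j$. Changing first $b$ and then $\xi$ gives
$$|U_z(w_j)-U_z(g_j)|\le2A(g_j)|w_j-g_j|+C\varepsilon^2\sqrt{\frac{\log k}{nd}}\,|w_j-g_j|^2 .$$
By (4.1) and Cauchy–Schwarz,
$$|\langle z,f(W)\rangle_n|\le\frac C{\sqrt n}+\frac{C\varepsilon^qD(W)}{\sqrt n}+C\varepsilon^2D(W)^2\sqrt{\frac{\log k}{nkd}} .$$
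Comparison with (5.5) proves the lower bound. ∎

#### 5.3.2 Proof of Theorem 2.1: moving a few neurons far

Let $\beta(t)=\phi(t+1)-2\phi(t)+\phi(t-1)$. This function decays exponentially. Its Fourier transform is $\omega^{-2}(2-2\cos\omega)\widehat{\phi''}(\omega)$, so we can fix $\omega>0$ with $\hat\beta(\omega)\ne0$.

**Lemma 5.5.** For every $r$ with $\|r\|_\infty\le L$ there is a signed measure $\mu$ on $\mathbb R\times\mathcal C^\perp$ with
$$\max_i\Big|r_i-\int\beta(b+\xi\cdot u_i)\,d\mu\Big|\le\frac2n,\qquad\int(d+b^2+|\xi|^2)\,d|\mu|\le L^C\sqrt{nd}.$$

**Proof.** Let $m=2q+1$. By Lemma 5.4, the absolute off-diagonal row sums of $M_m$ and $M_{m+1}$ are at most $1/2$. Hence $\alpha=M_{m+1}^{-1}r$ obeys $\|\alpha\|_\infty\le2L$. For a standard Gaussian $g$ in $\mathcal C^\perp$, set
$$F=\sum_j\alpha_jH_m(g\cdot u_j)u_j.$$
As $m$ is odd, (5.3) gives $\mathbb E[\sin(g\cdot u_i)\,F\cdot u_i]=a_0r_i$ for a constant $a_0\ne0$. It also gives
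$$\mathbb E|F|^2\le CnL^2,\qquad\mathbb E(F\cdot u_i)^2\le\tfrac32\sum_j\alpha_j^2(u_i\cdot u_j)^2\le CL^3n/d .$$

Choose $t=L^{-C}\sqrt{d/n}$. Hypercontractivity ensures that $\|tF\|_{L^4}\le\sqrt d$ and $\|tF\cdot u_i\|_{L^{3L}}\le\exp(-1)$. In particular $\mathbb P(|tF\cdot u_i|>1)\le n^{-3}$, and $\max_i|tF\cdot u_i|$ has $L^2$ norm at most one.

Let $\chi(s)=\sum_{p\ge1}\chi_p\sin(ps)$ be a fixed smooth odd periodic function that equals $s$ on $[-1,1]$. Its coefficients decay faster than any power. Replacing $tF\cdot u_i$ by $\chi(tF\cdot u_i)$ changes it by at most $Cn^{-3/2}$ in $L^1$. So, up to an error $1/n$,
$$r_i=\frac1{2a_0t}\sum_p\chi_p\,\mathbb E\big[\cos((g-ptF)\cdot u_i)-\cos((g+ptF)\cdot u_i)\big].$$

For $\xi=(g\pm ptF)/\omega$, substitute
$$\cos(\omega\,\xi\cdot u_i)=\int\beta(b+\xi\cdot u_i)\,\operatorname{Re}\big(e^{-\mathrm i\omega b}/\hat\beta(\omega)\big)\,db .$$
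Restrict this integral to $|b|\le S:=\max_i|\xi\cdot u_i|+CL$. The restriction costs at most another $1/n$ in total, and the resulting mixture defines $\mu$.

Finally, $\|S\|_{L^2}\le CpL$ and $\|d+S^2+|\xi|^2\|_{L^2}\le Cp^2d$. By Cauchy–Schwarz, the integral in the lemma is at most $Ct^{-1}Ld\sum_p|\chi_p|p^3\le L^C\sqrt{nd}$. ∎

Choose $\hat c\in\mathcal C$ with $\hat c\cdot c_\ell=(1-\varepsilon^2)^{-1/2}$ for every $\ell$. The weight $b\hat c+\xi/\varepsilon$ has inner product $b+\xi\cdot u_i$ with $x_i$. Hence four neurons, two of each sign, can realize $\pm k^{-1/2}\beta(b+\xi\cdot u_i)$. Their total squared norm is at most $C(1+b^2+|\xi|^2/\varepsilon^2)$.

Let $m_0=L^C\sqrt{n/d}$ be the bound from Lemma 5.5 on the total variation $\|\mu\|$. Reserve $N=\lceil m_0\sqrt k\rceil$ such groups of four. The width assumption makes $N/k$ as small as we wish. Let $r$ be $y$ minus the initial output of the other neurons, which stay unchanged. It is likely that $\|r\|_\infty\le L$, and that the reserved initial weights have total squared norm at most $CNd$.

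Take the measure $\mu$ for this $r$, and set the groups independently. With probability $\sqrt k\|\mu\|/N$, draw $(b,\xi)$ from $|\mu|/\|\mu\|$ and realize the corresponding function with the sign of $\mu$. Otherwise set the four weights to zero, so that their outputs cancel.

At each $x_i$, the sum of the groups has mean within $2/n$ of $r_i$ and variance at most $CN/k$. Therefore
$$\mathbb E\|f(W)-y\|_n^2\le\nu^2/3,\qquad\mathbb E\,D(W)^2\le L^C\sqrt{nkd}/\varepsilon^2 .$$
By Markov's inequality, some outcome overfits and has $D(W)\le L^C(nkd)^{1/4}/\varepsilon$. ∎

#### 5.3.3 Proof of Theorem 2.1: moving all neurons slightly

**Lemma 5.6.** For every $r\in\mathbb R^n$ there is $F:\mathbb R^d\to\mathcal C^\perp$ with
$$\mathbb E[\phi'(g\cdot x_i)\,F(g)\cdot x_i]=r_i\ \text{ for all }i,\qquad\|F\|_{L^p}\le C_p\sqrt n\,\varepsilon^{-q}\|r\|_n\ \text{ for }2\le p<\infty .$$

**Proof.** Since $\phi^{(q)}\not\equiv0$, there is a bounded function $\psi$ of the projection of $g$ onto $\mathcal C$ with $\mathbb E[\psi\,\phi^{(q)}(g\cdot c_\ell)]\ne0$ for every $\ell$. Indeed, these conditions exclude only finitely many hyperplanes.

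Put $F=\psi\sum_j\alpha_jH_{q-1}(g\cdot u_j)u_j$. By (5.3), the expectation in the lemma equals $\varepsilon^qa_{\ell(i)}(M_q\alpha)_i$, where
$$a_\ell=\mathbb E\big[\psi\,\phi^{(q)}\big(\sqrt{1-\varepsilon^2}\,g\cdot c_\ell+\varepsilon Z\big)\big]\big/\sqrt{(q-1)!}$$
and $Z$ is independent of $g$. For small $\varepsilon$ we have $|a_\ell|\ge c$. As $M_q\succeq I/4$, we can solve for $\alpha$, and
$$\mathbb E|F|^2\le C\alpha^TM_q\alpha\le C\varepsilon^{-2q}|r|^2.$$
Hypercontractivity gives the higher moments. ∎

The upper bound remains to be proved when $kd\ge n\varepsilon^{-4(q-1)}$. It is likely that $f(W_0)$ is within $C\varepsilon$, in $\|\cdot\|_n$, of a bounded vector that is constant on clusters. Such vectors have a $\nu/4$-net of constant size. It therefore suffices to change the output by $r=y-a$, up to $o(1)$, for each fixed $a$ in the net. These targets do not depend on $W_0$.

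Let $t$ be a finitely valued random variable with $\mathbb Et=1$ and $\mathbb Et^p=0$ for $p=3,5,\dots,2q-1$. To construct it, solve the Vandermonde system $\sum_{b=1}^q\lambda_bb^p=\mathbf 1_{p=1}$ for odd $p<2q$. Then put mass $|\lambda_b|/\|\lambda\|_1$ at $\operatorname{sign}(\lambda_b)\,b\,\|\lambda\|_1$.

With independent copies $t_j$ and $F$ from Lemma 5.6, set
$$w_j=g_j+v_jt_jF(g_j).$$
In every fixed $L^p$, the change in $w_j\cdot x_i$ is at most
$$C\sqrt{n/k}\,\varepsilon^{1-q}\le C\sqrt d\,\varepsilon^{q-1}\le C\varepsilon.$$

Expand $\mathbb E[f(W,x_i)-f(W_0,x_i)]$ to order $2q$. Even orders vanish because the signs are balanced. Odd orders above one vanish by the choice of $t$. The first order equals $r_i$. The remainder is at most $C\sqrt n\,\varepsilon^{1-q}\varepsilon^{2q}\le C\varepsilon$, since $\sqrt n\le\varepsilon^{-q}$.

The variance of the change in output is at most $C\varepsilon^2$, and $\mathbb E\,D(W)^2\le Cn\varepsilon^{-2q}$. Markov's inequality and a union bound over the net make it likely that $D_\star\le C\sqrt n\,\varepsilon^{-q}$. This completes the proof of Theorem 2.1. ∎

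#### 5.3.4 Proof of Theorem 2.3

By Lemma 5.6,
$$\|r\|_n^2=\mathbb E[\nabla U_r(g)\cdot F(g)]\le CR_2\|r\|_n\|\nabla U_r\|_{L^2}.$$
Since $n\le B^q$, the errors $B^C\varepsilon^{3q}$ in Lemma 5.1 are negligible compared with $1/R_2$. Thus, whenever $W_s\in\Omega$,
$$G_s\ge c\|r_s\|_n/R_2,$$
and each neuron moves at most $B^C\eta G_s/\sqrt k$ in the next step.

Combined with (4.2), this gives the stated contraction of the loss. As in [3], it also gives
$$\eta G_s\le CR_2\big(\|r_s\|_n-\|r_{s+1}\|_n\big).$$
The path up to the first exit from $\Omega$ therefore has length at most $CR_2$. Along it, each neuron moves at most $B^CR_2/\sqrt k\le\theta$. So there is no exit, and the first statement follows.

For the second, expand $U_z$ about each $g_j$. We bound the gradient by $|\nabla U_z(g_j)|\le A(g_j)$ and use (5.6). We bound the Hessian on $\Omega$ by Lemma 5.2. This gives
$$|\langle z,f(W_\tau)\rangle_n|\le\frac C{\sqrt n}+\frac{C\,D(W_\tau)}{R_2}+\frac{B^C\varepsilon^qD(W_\tau)^2}{\sqrt k}.$$
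The last term is at most $B^Cn\varepsilon^{-q}/\sqrt k$, which the width assumption makes negligible.

If $D(W_\tau)\le cR_2$ with $c$ small, the right side is below $\min\{\sigma^2/3,\zeta^2/8\}$. By (5.5), $W_\tau$ does not overfit. For $\tau\ge T_0$, Lemma 5.3 and $\|Pe\|_n=o(1)$ give $\|f(W_\tau)-\bar y\|_n\le\zeta$. ∎
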